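# Minimax Stage Sizes for Adaptive Treatment Allocation in Randomized Trials with Arbitrarily Many Strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-stage trial can use interim data to move its allocation ratio toward the one that best suits a covariate-adjusted final analysis. How to divide the $n$ patients among the stages has been left open. We answer this question, up to constant factors, for a mean difference with bounded outcomes and a categorical covariate whose number of levels and level frequencies are unrestricted. Regret is $n$ times the excess mean squared error over an oracle who chooses the best constant allocation probability and post-stratifies. For each fixed number $k\ge2$ of stages with pre-specified sizes, the minimax regret is of order $(\log\log n/\log n)^{k-1}$. Attaining this order requires each stage to exceed the previous one by a factor of order $\log n/\log\log n$. The lower bound covers all estimators, under both covariate-independent and covariate-dependent randomization. It also shows that the polynomially growing stage sizes recommended in simpler settings leave worst-case regret bounded away from zero. The two-stage upper bound extends to arbitrary covariates adjusted for by cross-fitted kernel smoothing, against an oracle who gives each arm probability at least $(\log n)^{-2}$.

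## 1. Introduction

The precision of a randomized trial of a given size can be improved both in analysis and in design. The analysis can adjust for baseline covariates (Tsiatis et al., 2008), and the design can assign more patients to the arm with the more variable outcome (Neyman, 1934). The two choices interact, because the relevant variability is what remains after adjustment. Zhang, Zhang and Liu (2023) derive the resulting optimal designs for covariate-independent randomization (CIR) and covariate-dependent randomization (CDR).

These designs depend on unknown conditional variances, which suggests learning them during the trial (Hahn, Hirano and Karlan, 2011; Li and Owen, 2023). Zhang, Zhang and Liu (2025) develop a multi-stage design of this kind and give its asymptotic theory for a fixed population. They close by asking how the stage sizes should be chosen. A late interim analysis is better informed, but it leaves fewer patients to benefit. Their simulations suggest an intermediate choice.

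The available answers either omit covariates or assume that their effects can be learned quickly. Without covariates, Zhao (2023) shows that stages of sizes about $n^{s/k}$, $s=1,\dots,k$, bring a proxy for the variance within a factor of roughly $1+n^{-(k-1)/k}$ of its optimum. Yamin (2026) obtains a pilot size of order $n^{2/3}$ in a minimax analysis of two-wave experiments. With covariates, Li, Simchi-Levi and Zhao (2024) and Li and Simchi-Levi (2026) derive rates of approach to the efficiency bound from assumed rates for estimating the mean and variance functions.

Such assumptions can fail in ordinary circumstances. The stroke trial re-analyzed by Zhang, Zhang and Liu (2025) has 624 patients. Their three dichotomous covariates define eight strata, but ten such covariates would define more strata than patients. Many strata would then appear only once in the interim data. If such a stratum is very rare, its mean acts as noise in the final analysis. If it fills up later, adjustment removes that noise. The interim analysis must therefore predict what adjustment will achieve in a larger sample.

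In this article, we determine the optimal stage sizes when nothing is assumed about the number or frequencies of the strata. Outcomes are bounded, the estimand is the mean difference, and the benchmark is post-stratification under the best one-stage CIR design. Write
$$\ell=\log n,\qquad \rho=\frac{\log\log n}{\log n}.$$
For fixed $k\ge2$ and pre-specified stage sizes, the minimax regret is of order $\rho^{k-1}$, and attaining it requires
$$n_s\asymp n\rho^{k-s},\qquad s=1,\dots,k.$$
Thus a two-stage trial should hold its interim analysis after a fraction of order $\log\log n/\log n$ of its patients. The upper bound uses CIR only, while the lower bound allows CDR and any estimator.

The argument draws on the unseen species problem (Good and Toulmin, 1956), where a sample can be extrapolated by a logarithmic factor (Orlitsky, Suresh and Wu, 2016; Valiant and Valiant, 2016). Polyanskiy and Wu (2019) treat that problem by complex analysis, and our lower bound adapts the moment-matching construction of Wu and Yang (2019). Related questions about predictive accuracy are studied by Kong and Valiant (2018) and in arXiv:2612.50236. We also use interpolation by Blaschke products (Osipenko, 1976) and randomized rounding (Impagliazzo et al., 2022). The contribution here is the solution of the design problem, with matching bounds for every fixed number of stages.

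## 2. Preliminaries

Patients are independent copies of $(W,Y(1),Y(0))\sim P$. Let $\mathcal P$ consist of all $P$ for which $|Y(a)|\le1$ and $W$ takes finitely many real values. These values are labels for strata, and their number is not bounded over $\mathcal P$. Write
$$q_w=\Pr(W=w),\quad m_a(w)=E\{Y(a)\mid W=w\},\quad v_a(w)=\operatorname{var}\{Y(a)\mid W=w\},$$
and let $\tau=m_1-m_0$. The estimand is $\delta=E\tau(W)$.

Consider first a one-stage CIR trial that assigns treatment 1 with probability $\pi$. Let $N_w$ be the size of stratum $w$, and let $\bar Y_{aw}$ be its mean outcome in arm $a$, taken as zero for an empty cell. The post-stratified estimator is
$$\hat\delta_{\rm ps}(\pi)=\frac1n\sum_{w:N_w\ge1}N_w\left\{\frac{\bar Y_{1w}}{1-(1-\pi)^{N_w}}-\frac{\bar Y_{0w}}{1-\pi^{N_w}}\right\}.$$
The denominators correct for empty cells and make the estimator unbiased, as in survey sampling (Doss, Hartley and Somayajulu, 1979).

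For $N\ge1$ and $B\sim{\rm Bin}(N,\lambda)$, define
$$\alpha_N(\lambda)=\frac{E(B^{-1};B>0)}{\Pr(B>0)^2},\qquad \beta_N(\lambda)=\frac{\Pr(B=0)}{\Pr(B>0)},\qquad \gamma_N(\pi)=\beta_N(\pi)\beta_N(1-\pi).$$
Then $V_n(\pi)=n\operatorname{var}\{\hat\delta_{\rm ps}(\pi)\}$ is given by
$$V_n(\pi)=\operatorname{var}\{\tau(W)\}+\frac1n\sum_wE\,c_\pi(N_w,w),\tag{1}$$
where $c_\pi(0,w)=0$ and, suppressing $w$ on the right,
$$c_\pi(N,w)=N^2\{v_1\alpha_N(\pi)+v_0\alpha_N(1-\pi)+m_1^2\beta_N(\pi)+m_0^2\beta_N(1-\pi)+2m_1m_0\gamma_N(\pi)\}.$$
For fixed $P$ and $\pi$, $V_n(\pi)$ tends to the nonparametric bound
$$\operatorname{var}\{\tau(W)\}+Ev_1(W)/\pi+Ev_0(W)/(1-\pi),$$
which the optimal CIR design of Zhang, Zhang and Liu (2023) minimizes. Our benchmark is the finite-sample quantity $V_n^*(P)=\inf_{0<\pi<1}V_n(\pi)$.

A *$k$-stage design* has pre-specified positive sizes $n_1,\dots,n_k$ summing to $n$. In stage $s$, patients independently receive treatment $A=1$ with probability $p_s(W)$, and $Y=Y(A)$ is observed. The function $p_s$ may depend on all earlier stages and on auxiliary random numbers. The design is CIR if every $p_s$ is a constant $\pi_s$, and CDR otherwise. Put $t_s=(n_1+\dots+n_s)/n$ and $t_0=0$.

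A *procedure* is a design together with any estimator $\hat\delta$, possibly randomized or biased. Its regret is
$$\operatorname{Reg}=\sup_{P\in\mathcal P}\big\{nE_P(\hat\delta-\delta)^2-V_n^*(P)\big\}.$$
Throughout, $C$ denotes an absolute constant that may change between appearances.

## 3. Adaptive Design

Fix $k\ge2$ and take $n$ large. Set
$$D=128(2k+3),\qquad n_s=\lceil n(D\rho)^{k-s}\rceil\quad(s<k),\qquad \epsilon=\frac1{2\lceil\ell^k\rceil},$$
and place the remaining patients in stage $k$. Let $\Pi=\{\epsilon,2\epsilon,\dots,1-\epsilon\}$, which contains $1/2$.

The interim analyses use two kinds of curves, indexed by a sample size $x$:
$$R_a(x)=\sum_wq_w\{v_a(w)+m_a(w)^2e^{-xq_w}\},\qquad F_\pi(x)=\frac1x\sum_wE\{c_\pi(N_w,w)+N_w\tau(w)^2\}.$$
Here $N_w$ is Poisson with mean $xq_w$. The first curve measures the variability in arm $a$ that remains unexplained with $x$ patients. The second approximates $V_x(\pi)+\delta^2$.

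Both have the form $F(x)=x^{-1}\sum_wE\Phi(N_w,w)$; for $R_a$, take $\Phi=Nv_a+I(N=1)m_a^2$. In both cases,
$$\Phi(N,w)=\sum_ab_a(N)E\{Y(a)^2\mid W=w\}+\sum_{a,a'}b_{aa'}(N)m_a(w)m_{a'}(w).\tag{2}$$
The coefficients are known and vanish at $N=0$, and direct substitution gives $b_{aa'}(1)=0$.

This form permits estimation from the first $l$ patients of any CIR stage. Let $\tilde Y_i(a)$ be $I(A_i=a)Y_i$ divided by that stage's probability of arm $a$. Within each stratum, estimate $E\{Y(a)^2\mid W=w\}$ by the average of $\tilde Y_i(a)Y_i$. Estimate $m_am_{a'}$ by the average of $\tilde Y_i(a)\tilde Y_j(a')$ over $i\ne j$; this is needed only when the stratum has at least two patients. Substitute these estimates and the observed stratum sizes into (2), sum over strata, and divide by $l$. Call the result $\hat F(l)$.

To forecast $F(x)$ from stage $s$ when $x>n_s$, put
$$J=\lceil\ell/16\rceil,\qquad z_i=i/J,\qquad x_i=n_s(1+z_i)/2,\qquad z=2x/n_s-1.$$
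Before the trial, draw $U$ uniformly from $[0,1]$, and let $[\,\cdot\,]_U$ denote rounding to the nearest point of $n^{-1/8}(\mathbb Z+U)$. The forecast is
$$\tilde F(x)=\sum_{i=1}^J\kappa_i\Big(\frac x{x_i}\Big)^2\big[\hat F(\lceil x_i\rceil)\big]_U,\qquad \kappa_i=\frac{4zz_i}{(z+z_i)^2}\prod_{j\ne i}\frac{z-z_j}{z+z_j}\,\frac{z_i+z_j}{z_i-z_j}.\tag{3}$$

The design has three steps.

1. In stage 1, use $\pi_1=1/2$.
2. For $2\le s\le k-1$, forecast $R_1(2nt_s)$ and $R_0(2nt_s)$ from stage $s-1$. In stage $s$, assign the arm with the larger forecast with probability $1-\epsilon$, breaking ties in favor of arm 1.
3. Forecast $F_\pi(n)$ for each $\pi\in\Pi$ from stage $k-1$. Call $\pi\in\Pi$ *reachable* if $\pi=\sum_sn_s\pi_s/n$ for some $\pi_k\in[\epsilon,1-\epsilon]$. Let $\bar\pi$ minimize the forecast among reachable values, taking the smallest in case of ties, and use the corresponding $\pi_k$.

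Step 2 is absent when $k=2$. Its purpose is to enroll patients in an arm that will need them in any case, while collecting enough data for the next forecast.

## 4. Treatment Effect Estimation

The analysis pools the stages, as do Hahn, Hirano and Karlan (2011) and Li and Owen (2023). Let $n'=n-\lceil n^{3/4}\rceil$ and draw $B'\sim{\rm Bin}(n',\bar\pi)$. Retain the first $B'$ patients of arm 1 and the first $n'-B'$ of arm 0. Compute $\hat\delta_{\rm ps}(\bar\pi)$ from these $n'$ patients, using zero if either arm is too small.

Let $\hat\delta^{(1)}$ be the stage 1 average of $2(2A-1)Y$. The final estimator $\hat\delta$ is the projection of the post-stratified estimate onto the interval $\hat\delta^{(1)}\pm n^{-12/25}$.

**Theorem 1.** *Fix $k\ge2$. For all sufficiently large $n$, this procedure satisfies*
$$\operatorname{Reg}\le C(D\rho)^{k-1}.$$
*Moreover, for each $P\in\mathcal P$, the trial can be coupled with a one-stage CIR trial of size $n'$ whose allocation probability is independent of its patients. Except with probability at most $n^{-1/9}$, that allocation probability equals $\bar\pi$ and its data equal the retained data, up to order.*

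**Remark 1.** Any test or confidence interval that is valid for one-stage CIR trials and ignores patient order can therefore be applied to the retained data. Its error probability increases by at most $n^{-1/9}$. No convergence of the allocation probabilities is required.

## 5. Optimal Stage Sizes

The next theorem shows that a stage is costly if it is too large relative to the data available when it begins.

**Theorem 2.** *Fix $k\ge2$. For all sufficiently large $n$, the following holds for every $k$-stage procedure, CIR or CDR. For $0\le s\le k-1$, put*
$$\omega_s=\exp\left\{-3000\Big(k\,\frac{t_s}{t_{s+1}}\,\ell\log\ell\Big)^{1/2}\right\}.$$
*If $t_{s+1}\ge\ell^{-k}$ and $\omega_s\ge\ell^{-1/2}$, then $\operatorname{Reg}\ge\omega_st_{s+1}/10$.*

With $s=0$, the theorem gives the cost of a large first stage. With $s\ge1$, it limits the growth from one stage to the next. Together with Theorem 1, it yields the main result.

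**Theorem 3.** *Fix $k\ge2$. Over all $k$-stage CIR or CDR designs with pre-specified stage sizes, and all estimators,*
$$\inf\operatorname{Reg}\asymp\left(\frac{\log\log n}{\log n}\right)^{k-1},$$
*with constants depending only on $k$. Every sequence of procedures attaining this order satisfies*
$$n_s\asymp n\left(\frac{\log\log n}{\log n}\right)^{k-s},\qquad s=1,\dots,k.$$

**Remark 2.** Suppose the last interim analysis occurs after $O(n^b)$ patients for some $b<1$. Theorem 2 with $s=k-1$ gives $\operatorname{Reg}\ge1/10-o(1)$. Pilots of size $n^{1/2}$ or $n^{2/3}$, and stages of size $n^{s/k}$, thus fail to be uniformly efficient over $\mathcal P$ even at first order.

**Remark 3.** On the populations used to prove Theorem 2, post-stratification attains the nonparametric bound at the comparison allocation, up to an error of smaller order than the regret. The loss is caused by assigning patients to the wrong arm, and no choice of estimator recovers it.

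## 6. Discussion

When the strata are unrestricted, stage sizes are governed by how far the final analysis can be forecast. The required accuracy is an inverse power of $\log n$. At that accuracy, a sample can be extrapolated by a factor of order $\log n/\log\log n$. Each added stage allows the first stage, and hence the regret, to shrink by this factor.

These are worst-case statements about orders of magnitude. With a few well-populated strata, much smaller pilots suffice. The constants above were chosen for short proofs and are far too large for practical sample sizes. For $k\ge3$, the construction uses very unequal allocations, and pooling requires a population that is stable over time.

We have not treated data-dependent stage sizes, nonlinear effect measures, or regret against an oracle who may use CDR. Appendix A extends the two-stage result to general covariates. We do not have a corresponding extension for more stages.

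## Appendix A: Extension to General Covariates

Let $W$ take values in any measurable space, with $|Y(a)|\le1$ as before. Let $K$ be a measurable, symmetric, positive semidefinite kernel with values in $[0,1]$, such as a Gaussian kernel of any bandwidth in any dimension. From training patients in arm $a$, compute
$$\hat m_a(w)=\frac{\sum_iK(w,W_i)Y_i}{\eta+\sum_iK(w,W_i)}.$$
Take $\eta=1$. If $K$ takes only the values 0 and 1, we also allow $\eta=0$, with $0/0=0$. For a new patient, put
$$\psi=\hat m_1(W)-\hat m_0(W)+\frac{A\{Y-\hat m_1(W)\}}\pi-\frac{(1-A)\{Y-\hat m_0(W)\}}{1-\pi}.$$
Let $G_l(\pi)=E\psi^2$ when the training sample is a CIR trial of size $l$ with allocation $\pi$.

We use a cyclic form of cross-fitting (Chernozhukov et al., 2018). Form three folds of size $l=\lfloor n/3\rfloor$, compute $\psi$ in each fold using fits from the next fold, and average. Each fold average is unbiased given the other two folds. Of any two folds, one is not used to compute the other's average, so the three averages are uncorrelated. The estimator therefore has variance $\{G_l(\pi)-\delta^2\}/(3l)$. Let $V_n^K(P)$ be $n$ times the infimum of this variance over $\ell^{-2}\le\pi\le1-\ell^{-2}$.

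**Theorem A1.** *For all sufficiently large $n$ and every such $K$ and $\eta$, there are a two-stage CIR design with $n_1\asymp n\rho$ and an unbiased estimator such that*
$$n\operatorname{var}_P(\hat\delta)\le V_n^K(P)+C\rho$$
*for every $P$ with $|Y(a)|\le1$. For $K(w,w')=I(w=w')$ on the real line and $\eta=0$, Theorem 3 with $k=2$ holds with $V_n^K$ in place of $V_n^*$.*

## Appendix B: Proofs

All remainder terms are uniform in $P$. We use two standard inequalities.

The Efron–Stein inequality states that a square-integrable function $S$ of independent variables satisfies $\operatorname{var}S\le\sum_iE(S-S_i)^2$ whenever $S_i$ does not depend on the $i$th variable (Boucheron, Lugosi and Massart, 2013, Theorem 3.1).

The van Trees inequality concerns a regular model with Fisher information $\mathcal I(\delta)$ and an absolutely continuous prior density $g$ that vanishes at the ends of its interval of support. It states that every estimator has Bayes mean squared error at least $\{\int\mathcal Ig+\int g'^2/g\}^{-1}$ (Gill and Levit, 1995).

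### Properties of the variance

Given the covariates, the stratum terms of $n\hat\delta_{\rm ps}$ are independent with means $N_w\tau(w)$. A nonempty cell mean has variance $v_a$ divided by the cell size. The indicators that the two cells are nonempty, each divided by its mean, have variances $\beta_N(\pi)$ and $\beta_N(1-\pi)$. Their covariance is $-\gamma_N(\pi)$, since the cells cannot both be empty. This proves (1).

With $y=N\lambda$, we have
$$\frac{(1-\lambda)^N}y\le\beta_N\le\frac{e^{-y/2}}y,\qquad \frac1y\le\alpha_N\le\min\Big(\frac5y,\ \frac1y+\frac{15}{y^2}\Big).\tag{B.1}$$
The bounds on $\beta_N$ follow from $1-(1-\lambda)^N\le y$ and $\beta_N\le1/(e^y-1)$. The lower bound on $\alpha_N$ is the Cauchy–Schwarz inequality. For the upper bound, use
$$\frac1b\le\frac1{b+1}+\frac3{(b+1)(b+2)}\qquad(b\ge1)$$
to obtain $\alpha_N\le(1/y+3/y^2)(1+1/y)^2$, and combine this with $\alpha_N\le1+\beta_N\le1+1/y$.

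We also have
$$\gamma_N(\pi)=\frac{\{\pi(1-\pi)\}^{N-1}}{\sum_{i=0}^{N-1}\pi^i\,\sum_{i=0}^{N-1}(1-\pi)^i}\le4^{1-N},\qquad|\gamma_N'(\pi)|\le CN^24^{-N},\tag{B.2}$$
and $\gamma_1=1$. If $N\sim{\rm Bin}(n,q)$, then $E(Nu^N)=nqu\{1-q(1-u)\}^{n-1}$. For $n\ge2$, (B.1) therefore gives
$$\frac q{2\lambda}e^{-2\lambda nq}\le\frac1nE\{N^2\beta_N(\lambda);N\ge1\}\le\frac q\lambda e^{-\lambda nq/8},\tag{B.3}$$
where the lower bound requires $\lambda\le1/2$.

**Lemma 1.** *Let $n\ge2$.*

*(a) If $0<\pi\le\pi'\le1/2$, then $V_n(\pi')\le V_n(\pi)+C(\pi'-\pi)$.*

*(b) If $0<\pi\le t\le1/120$, then $V_n(1/2)\le V_n(\pi)+15\{R_0(2nt)-R_1(2nt)\}$.*

*Proof.* (a) The function $\beta_N$ decreases in $\lambda$. So does $\alpha_N=E(B^{-1}\mid B>0)/\Pr(B>0)$, by the monotone likelihood ratio property. Thus the arm 1 terms of (1) decrease in $\pi$.

Let $f(b)=1/b$ for $b\ge1$ and $f(0)=0$. The derivative of $Ef(B)$ in $\lambda$ is $NE\{f(B_*+1)-f(B_*)\}$, where $B_*\sim{\rm Bin}(N-1,\lambda)$. Since $|f(b+1)-f(b)|\le3/\{(b+1)(b+2)\}$, its modulus is at most $3/(N\lambda^2)$. Hence $N^2\alpha_N$ and $N^2\beta_N$ have derivatives bounded by $CN$ on $[1/2,1)$. By (B.2), the same bound holds for $N^2\gamma_N$ on $(0,1)$. Now use $\sum_wN_w=n$.

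(b) Put
$$H_a(\lambda)=\frac1n\sum_wE\big[N_w^2\{v_a\alpha_{N_w}(\lambda)+m_a^2\beta_{N_w}(\lambda)\};N_w\ge1\big].$$
Let $V^\circ$ be $\operatorname{var}\{\tau(W)\}$ plus the contribution to (1) of the cross terms with $N=1$. It does not depend on $\pi$. For $N\ge2$ we have $\gamma_N^{1/2}\le1/2$, so
$$|2m_1m_0\gamma_N|\le\tfrac12\{m_1^2\beta_N(\pi)+m_0^2\beta_N(1-\pi)\}.$$
Thus $V_n(\pi)-V^\circ$ lies between $1/2$ and $3/2$ times $H_1(\pi)+H_0(1-\pi)$. By (B.1), (B.3) and the monotonicity of $R_a$,
$$H_1(\pi)\ge\frac{R_1(2nt)}{2t},\qquad H_a(1/2)\le10R_a(n/16)\le10R_a(2nt).$$
It follows that $V_n(\pi)-V^\circ\ge30R_1(2nt)$ and $V_n(1/2)-V^\circ\le15\{R_1(2nt)+R_0(2nt)\}$. Subtracting proves (b). ∎

### Accuracy of the forecasts

**Lemma 2.** *Suppose $F$ is analytic on $\operatorname{Re}x>0$ and $|F(x)|\le M(|x|/\operatorname{Re}x)^2$ there. In the notation of (3), for any numbers $\phi_i$,*
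$$\Big|F(x)-\sum_i\kappa_i(x/x_i)^2\phi_i\Big|\le(1+z)^2\Big\{Me^{-J/z}+6^J\max_i|\phi_i-F(x_i)|\Big\}.$$

*Proof.* The function $F\{n_s(1+u)/2\}/(1+u)^2$ is bounded by $M$ on $\operatorname{Re}u>0$. The substitution $\zeta=(z-u)/(z+u)$ turns it into a function $f$ on the unit disc. The point $u=z$ goes to $0$, and $z_i$ goes to a point $\zeta_i\in(0,1)$.

Let $b(\zeta)=\prod_i(\zeta_i-\zeta)/(1-\zeta_i\zeta)$, which has modulus one on the unit circle. The residues of $f(\zeta)b(0)/\{\zeta b(\zeta)\}$ are $f(0)$ at zero and $-\kappa_if(\zeta_i)$ at $\zeta_i$. Integrating over circles of radius tending to one gives
$$\Big|f(0)-\sum_i\kappa_if(\zeta_i)\Big|\le M\prod_i\frac{z-z_i}{z+z_i}\le Me^{-J/z}.$$
Furthermore,
$$\sum_i|\kappa_i|\le\sum_i\prod_{j\ne i}\frac{i+j}{|i-j|}=\frac12\sum_i\binom{J+i}i\binom Ji\le\sum_i2^{J+i}\binom Ji\le6^J.$$
Multiplication by $(1+z)^2$ completes the proof. ∎

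**Lemma 3.** *Let $F$ be $R_a$, or $F_\pi$ with $\pi\in\Pi$.*

*(a) The hypothesis of Lemma 2 holds with $M=C/\epsilon$.*

*(b) If $l\ge2$ and $|x-l|\le1$, then $E|\hat F(l)-F(x)|\le C\epsilon^{-4}l^{-1/2}$ under any fixed allocation in $[\epsilon,1-\epsilon]$.*

*(c) Both $|F_\pi(n)-\delta^2-V_n(\pi)|$ and $|(n/n')V_{n'}(\pi)-V_n(\pi)|$ are $O(\epsilon^{-2}n^{-1/4})$.*

*Proof.* (a) The claim is immediate for $R_a$. For the other curve,
$$F_\pi(x)=E\tau(W)^2+\sum_wq_wE\frac{c_\pi(N_w+1,w)}{N_w+1}.$$
The ratio $c_\pi(N,w)/N$ is a combination, with bounded coefficients, of five sequences of the types $N\alpha_N$, $N\beta_N$ and $N\gamma_N$. Each is nonnegative and at most $5/\epsilon$. Each also has the form
$$b(N)=N^d\int_{[0,1]}u^{N-1}\mu(du),\qquad d\in\{1,2\},$$
with $\mu$ a finite positive measure. This follows from
$$E(B^{-1};B>0)=N\lambda\int_0^1(1-\lambda+\lambda v)^{N-1}\log(1/v)\,dv,\qquad\beta_N=\sum_{j\ge1}(1-\lambda)^{jN},$$
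because $1/\Pr(B>0)=1+\beta_N$ and products of moment sequences are moment sequences.

For $N$ Poisson with mean $y$,
$$E\,b(N+1)=\int Q_d(yu)e^{-y(1-u)}\mu(du),$$
where $Q_1(v)=1+v$ and $Q_2(v)=1+3v+v^2$. For complex $y$ with positive real part, the modulus of this integral is at most $(|y|/\operatorname{Re}y)^2$ times its value at $\operatorname{Re}y$. That value is at most $5/\epsilon$.

(b) By (B.1) and (B.2), each coefficient in (2) is $N$ times a constant of size $O(\epsilon^{-1})$, plus a term bounded by $C\epsilon^{-2}$. Its increments are therefore $O(\epsilon^{-2})$, and its size is $O(N\epsilon^{-2})$. The within-stratum averages are bounded by $\epsilon^{-2}$ and change by $O(\epsilon^{-2}/N)$ when a patient is added or removed. Replacing one patient thus changes $l\hat F(l)$ by $O(\epsilon^{-4})$, and Efron–Stein bounds the standard deviation as required.

Let $S(l)=\sum_wE\Phi(N_w,w)$ for a sample of fixed size $l$. Then $E\hat F(l)=S(l)/l$, $S(0)=0$, and $S$ has increments $O(\epsilon^{-2})$. Since $xF(x)=ES(N)$ for $N$ Poisson with mean $x$, the bias is $O(\epsilon^{-2}l^{-1/2})$.

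(c) For $F_\pi$ we have $S(l)/l=V_l(\pi)+\delta^2$. Both claims follow from the same bound on increments. ∎

### Proof of Theorem 1

Define an *ideal trial* by replacing every $\hat F(\lceil x_i\rceil)$ in (3) with $F(x_i)$ before rounding. Its allocation probabilities depend only on $P$ and $U$.

*The ideal allocation is nearly optimal.* For large $n$, every forecast has $1<z\le8/(D\rho)$. Hence $1+z\le\ell$ and $e^{-J/z}\le\ell^{-2k-3}$. Also $6^J\le6n^{0.112}$. By Lemmas 2 and 3(a), every ideal forecast has error at most
$$\ell^2\{C\epsilon^{-1}\ell^{-2k-3}+6n^{0.112-0.125}\}\le\epsilon.$$
By Lemma 3(c), $V_n(\bar\pi)$ is within $3\epsilon$ of the minimum of $V_n$ over reachable values.

Fix $\pi\in(0,1/2]$; the other case follows by exchanging the arms. Let $s$ be the last of stages $2,\dots,k-1$ that favors arm 1, and put $s=1$ if there is none. Every point of $\Pi$ in $[t_s+\epsilon,1/2]$ is reachable.

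If $s=1$ or $\pi\ge t_s$, there is a reachable $\pi'\in[\pi,1/2]$ with $\pi'\le\pi+t_1+2\epsilon$, and Lemma 1(a) applies. Otherwise $\pi<t_s$ and stage $s$ favored arm 1, so $R_0(2nt_s)-R_1(2nt_s)\le2\epsilon$. Lemma 1(b) then gives $V_n(1/2)\le V_n(\pi)+30\epsilon$. Since $\pi$ was arbitrary, the ideal trial satisfies
$$V_n(\bar\pi)\le V_n^*(P)+C(t_1+\epsilon)\quad\text{for every }U.\tag{B.4}$$

*The actual trial usually equals the ideal trial.* Run both with the same patients and random numbers. By induction over stages, they coincide if every statistic $\hat F(\lceil x_i\rceil)$ computed in the ideal trial rounds to the same value as $F(x_i)$.

A mismatch requires either an estimation error above $n^{-1/4}$ or a rounding boundary within $n^{-1/4}$ of $F(x_i)$. The first event has probability $o(n^{-1/8})$, by Lemma 3(b) applied conditionally on $U$ and Markov's inequality. The second has probability at most $2n^{-1/8}$. There are $O(\ell^{k+1})$ statistics, so the trials differ with probability $o(n^{-1/9})$.

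*The ideal analysis is a one-stage analysis.* Given $U$, the records in each arm of the ideal trial can be generated as an initial segment of an infinite independent sample from the law of $(W,Y(a))$. The two samples are independent of each other and of the assignments. Taking $B'$ and $n'-B'$ records from them gives, up to order, exactly a one-stage trial with allocation $\bar\pi$.

In each arm, the expected number available exceeds the expected number required by at least $\epsilon n^{3/4}$. By Hoeffding's inequality, a shortage has probability at most $2\exp(-\epsilon^2n^{1/2})$. This proves the coupling assertion.

Finally, Hoeffding's inequality shows that $\delta$ lies outside the projection interval with probability at most $2\exp(-n_1n^{-24/25}/8)=o(n^{-2})$. The final estimator is always bounded. When $\delta$ lies in the interval, projection does not increase the error and leaves it at most $2n^{-12/25}$. Writing $\bar\pi$ for the ideal value, we obtain
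$$nE(\hat\delta-\delta)^2\le\frac n{n'}EV_{n'}(\bar\pi)+4n^{1/25-1/9}+o(n^{-1}).$$
Lemma 3(c) and (B.4) complete the proof. ∎

### Proof of Theorem 2

We construct a random population in which one arm has noise that adjustment cannot remove, but the first $s$ stages cannot reveal which arm. Put
$$t=t_{s+1},\quad r=\max(nt_s,\lceil n^{3/4}\rceil),\quad L=\lceil3\ell\rceil,\quad q_-=\frac{10^4k\log\ell}{nt},\quad q_+=\frac L{24r},$$
and $\xi=(q_-/q_+)^{1/2}$. Since $L\le4\ell$ and $t\ge\ell^{-k}$,
$$3\xi L\le-\log\omega_s+o(1).$$
In particular, $\xi\le1/2$ for large $n$.

*Step 1: two distributions with matching moments.* Let $u_0,\dots,u_L$ be the extremal points of the degree $L$ Chebyshev polynomial rescaled to $[q_-,q_+]$. Let $d_i$ be the Lagrange weights satisfying $f(0)=\sum_id_if(u_i)$ for all polynomials of degree at most $L$. These weights sum to one and alternate in sign. Applying the identity to the Chebyshev polynomial gives
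$$\sum_i|d_i|\le\Big(\frac{1+\xi}{1-\xi}\Big)^L\le e^{3\xi L}.$$

Write $d_i^\pm$ for the positive and negative parts, and put $\omega=1/\sum_id_i^+$. Let $\nu_+$ have mass $\omega$ at zero and $\omega d_i^-$ at $u_i$. Let $\nu_-$ have mass $\omega d_i^+$ at $u_i$. These are probability measures with equal moments through order $L$, and
$$\omega\ge\{1-o(1)\}\omega_s.\tag{B.5}$$

*Step 2: the population.* An *urn* built from $\nu$ contains three kinds of labels:

- one label of mass 1;
- labels whose masses form a Poisson process on $q>0$ with intensity $q^{-1}\nu(dq)$;
- if $\nu=\nu_+$, a further $n^4$ *rare* labels, each of mass $\omega/n^4$.

The label values are independent and uniform on $[0,1]$. The total mass $M$ satisfies $M\ge1$, $EM=2$ and $\operatorname{var}M\le q_+$.

Choose $a^*\in\{0,1\}$ by a fair coin. Build urns $(a^*,+)$ and $(a^*,-)$ from $\nu_+$, and urns $(1-a^*,+)$ and $(1-a^*,-)$ from $\nu_-$. The urns are independent, except that the first two share their rare labels.

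For $|\delta|\le n^{-1/4}$, generate a patient as follows. Draw a fair type $T\in\{0,1\}$ and an independent sign $Z$ with mean $\delta$. Draw $W$ from urn $(T,Z)$ in proportion to mass. Set
$$(Y(1),Y(0))=\begin{cases}(Z,0),&T=1,\\(0,-Z),&T=0.\end{cases}$$
Given $a^*$ and the urns, this population belongs to $\mathcal P$ and has treatment effect $\delta$.

Let $\mathcal G$ be the event that all four total masses are within $n^{-1/4}$ of 2. Chebyshev's inequality gives $\Pr(\mathcal G^c)=O(n^{-1/5})$. On $\mathcal G$, a patient has a rare label with probability $\omega/4+O(n^{-1/4})$, and every other label has probability at least $q_-/24$.

*Step 3: early data do not reveal $a^*$.* Let $W^\dagger$ be an independently chosen rare label. Consider the complete records of the first $r$ patients together with $W^\dagger$, averaging over the urns. We claim that for each $\delta$, their laws under $a^*=0$ and $a^*=1$ are within $O(n^{-1})$ in total variation.

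From each urn, draw a Poisson number of labels with mean $2rM$. Each sample has at least $r$ draws, except with probability at most $e^{-r/4}$. The records can then be generated from these samples and from types and signs independent of $a^*$. Except with probability $O(n^{-2})$, no rare label is repeated among the samples and $W^\dagger$. We may therefore replace all rare draws by independent uniform labels.

The four samples are now independent. Up to independent uniform labeling and ordering, each is determined by the count of its mass 1 label and by the numbers of other labels seen exactly $i$ times, $i\ge1$. All these quantities are independent Poisson variables. The first has mean $2r$, and the others have means
$$2r\int\frac{e^{-2rq}(2rq)^{i-1}}{i!}\,\nu(dq).$$
The atom at zero accounts for the rare draws.

The total variation distance between two Poisson laws is at most the difference of their means. Expand the exponential and cancel the moments through order $L$. The absolute differences of the means under $\nu_+$ and $\nu_-$ then sum to at most
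$$4r\sum_{j>L}\frac{(4rq_+)^j}{j!}=4r\sum_{j>L}\frac{(L/6)^j}{j!}\le4r\,2^{-L}\le\frac4n.$$
This proves the claim.

Let $g_i$ be the probability that the assignment rule for patient $i$, applied to $W^\dagger$, selects arm $1-a^*$. This probability is conditional on $a^*$, the urns and $\delta$. For $i\le nt$, the rule uses at most the first $r$ patients. Averaging over $a^*$ and the urns, the claim gives $Eg_i\ge1/2-O(n^{-1})$. Hence
$$E(g_i\mid\mathcal G)\ge1/2-O(n^{-1/5}),\qquad i\le nt.\tag{B.6}$$

*Step 4: comparison with the oracle.* Fix $a^*$ and urns in $\mathcal G$. Let the oracle assign arm $1-a^*$ with probability $\lambda=t/16$. All cross terms in (1) vanish, and outcomes are constant in every stratum that is not rare. By (B.3), those strata contribute at most
$$\lambda^{-1}\exp(-\lambda nq_-/192)\le16\ell^{-2k}$$
to the second term of (1). A rare stratum with $N=1$ has $c_\pi=v_{a^*}+\lambda/(1-\lambda)$. Rare strata with $N\ge2$ contribute $O(n^{-3})$ in total. Since $\operatorname{var}\{\tau(W)\}+Ev_{a^*}(W)=\operatorname{var}Z\le1$,
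$$V_n^*(P)\le1+\frac{\omega t}{60}+16\ell^{-2k}+O(n^{-1/4}).\tag{B.7}$$

Next consider the model indexed by $\delta$, with $a^*$ and the urns known. Given the auxiliary random numbers, it has a finite sample space and a polynomial likelihood, so it is regular. The assignment probabilities contribute nothing to the score.

If a patient's label is not rare, or if $A=a^*$, then $Z$ is determined and the score is $Z/(1+\delta Z)$. Otherwise $Y=0$, and the likelihood is proportional to
$$(1+\delta)/M_{a^*,+}+(1-\delta)/M_{a^*,-},$$
so the score is $O(n^{-1/4})$. Successive scores are martingale differences. Therefore
$$\frac{\mathcal I(\delta)}n\le1-\frac\omega{4n}\sum_{i=1}^ng_i+O(n^{-1/4}).$$

Give $\delta$ the squared-cosine prior on $[-n^{-1/4},n^{-1/4}]$, whose information is $O(n^{1/2})$. The van Trees inequality and $1/(1-u)\ge1+u$ show that $n$ times the Bayes mean squared error is at least
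$$1+\frac\omega{4n}\sum_iE_\delta g_i-O(n^{-1/4}),$$
where $E_\delta$ averages over this prior. Subtract (B.7), average over $\mathcal G$, and use (B.6):
$$\operatorname{Reg}\ge\Big(\frac18-\frac1{60}\Big)\omega t-16\ell^{-2k}-O(n^{-1/5}).$$
By (B.5) and $\omega_st\ge\ell^{-k-1/2}$, this is at least $\omega_st/10$ for large $n$. ∎

### Proof of Theorem 3

The upper bound is Theorem 1. Suppose that $\operatorname{Reg}\le M\rho^{k-1}$ for a fixed $M$, and put $c=1/(6000^2k)$. Then $\omega_s\ge\ell^{-1/2}$ whenever $t_s\le c\rho t_{s+1}$.

We show by backward induction that, for large $n$,
$$t_s>c\rho\,t_{s+1},\qquad s=k-1,\dots,1.\tag{B.8}$$
The earlier steps of the induction and $t_k=1$ give $t_{s+1}\ge(c\rho)^{k-2}\ge\ell^{-k}$. If (B.8) failed at $s$, Theorem 2 would give $\operatorname{Reg}\ge(c\rho)^{k-2}\ell^{-1/2}/10$. This exceeds $M\rho^{k-1}$ for large $n$.

Thus $t_1\ge(c\rho)^{k-1}\ge\ell^{-k}$. Theorem 2 with $s=0$ gives
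$$\operatorname{Reg}\ge t_1/10\ge(c\rho)^{k-1}/10.$$
Taking $M=1$ proves the minimax lower bound. For general $M$, we also have $t_1\le10M\rho^{k-1}$, so (B.8) yields
$$(c\rho)^{k-s}\le t_s\le10Mc^{1-s}\rho^{k-s}.$$
Since $n_s=n(t_s-t_{s-1})$ and $\rho\to0$, the assertion about stage sizes follows. ∎

### Proof of Theorem A1

In this proof $\epsilon=\ell^{-2}$. With $e_a=Y(a)-\hat m_a(W)$ and $\hat\tau=\hat m_1-\hat m_0$,
$$G_l(\pi)=\frac{Ee_1^2}\pi+\frac{Ee_0^2}{1-\pi}+E(2\tau\hat\tau-\hat\tau^2).\tag{B.9}$$
Let $F_\pi(x)$ now denote this quantity when the training size is Poisson with mean $x$. The two arms then have independent Poisson samples with means $\pi x$ and $(1-\pi)x$.

*Smoothness.* Adding a patient changes $\hat m_a(w)$ by at most twice that patient's weight in the new fit. The weights sum to at most one, so by exchangeability the expected change is at most $2/(l+1)$ when $l$ patients were present. Consequently, each of the three expectations in (B.9) is $C$-Lipschitz in the logarithm of either arm's Poisson mean. It follows that $F_\pi(x)$ is $C\epsilon^{-2}$-Lipschitz in $\pi\in[\epsilon,1-\epsilon]$. The same bound on expected changes gives $|G_l(\pi)-F_\pi(x)|\le C\epsilon^{-1}l^{-1/2}$ for $|x-l|\le1$.

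*Analytic bound.* Fix $w$ and an arm. Write $K=K(w,W)$, $Y=Y(a)$ and $\Psi(u)=E(1-e^{-uK})$. For a Poisson sample of mean $y$, the Laplace functional of the Poisson process gives
$$E\hat m_a(w)=\int_0^\infty e^{-\eta u}\,yE(KYe^{-uK})\,e^{-y\Psi(u)}du,$$
$$E\hat m_a(w)^2=\int_0^\infty ue^{-\eta u}\big[yE(K^2Y^2e^{-uK})+y^2\{E(KYe^{-uK})\}^2\big]e^{-y\Psi(u)}du.$$
For $\operatorname{Re}y>0$, the modulus of the $j$th integral is at most $(|y|/\operatorname{Re}y)^j$ times the same integral at $\operatorname{Re}y$ with $Y\equiv1$. The latter is at most one. By (B.9) and independence of the arms, Lemma 2 applies to $F_\pi$ with $M=C/\epsilon$.

*Concentration.* Consider a training sample of size $l\ge2$. Put
$$\mu=\epsilon(l-1),\quad d(w)=EK(w,W),\quad h=(1+\mu d)^{-1},\quad \mathcal Th(w)=E\{K(w,W)h(W)\}.$$
Deleting patient $i$ changes the fit at $w$ by at most $2K(w,W_i)/\{1+S_i(w)\}$, where $S_i(w)$ is the kernel sum over the other patients in that arm. Conditionally on patient $i$,
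$$Ee^{-uS_i(w)}\le\exp\{-\mu d(w)(1-e^{-u})\}.$$
Integration against $ue^{-u}$ gives $E\{1+S_i(w)\}^{-2}\le Ch(w)^2$. By Minkowski's inequality, the $L^1(P)$ change in the fit has second moment at most $C\|\mathcal Th\|_2^2$.

Now $\|\mathcal Th\|_1=E(hd)\le1/\mu$. Positive semidefiniteness and $h\le1$ give
$$\{\mathcal Th(w)\}^2\le K(w,w)E(h\,\mathcal Th)\le1/\mu.$$
Thus $\|\mathcal Th\|_2^2\le\mu^{-3/2}$. The conditional mean of $\psi^2$ given the training sample is $C/\epsilon$-Lipschitz in the $L^1(P)$ distance between fits. By Efron–Stein, its standard deviation is at most $C\epsilon^{-2}l^{-1/4}$. Averaging $\psi^2$ over at least $l$ independent test patients therefore estimates $G_l(\pi)$ with mean absolute error of that order.

*The design.* Use 1:1 allocation for $n_1=\lceil D'n\rho\rceil$ patients, where $D'$ is a large absolute constant, and put $r=\lfloor n_1/8\rfloor$. Both arms contain at least $2r$ patients, except with probability at most $2e^{-n_1/8}$. In the exceptional case, set $\pi_2=1/2$.

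Otherwise, a trial of size $2r$ with any allocation $\pi$ can be simulated exactly by drawing new assignments and taking successive records from the indicated arms. Use half of it for training and half for testing. Apply (3) without rounding, with $r$ in place of $n_s$, to forecast $F_\pi(n_2/3)$ on a grid of mesh at most $\epsilon^3$ in $[\epsilon,1-\epsilon]$. Let $\pi_2$ minimize the forecast.

By Lemma 2, the expected maximum forecast error is at most
$$\ell^Cn^{0.112-0.25}+C\ell^{4-D'/128}.$$
This is at most $\epsilon$ for $D'=1000$ and large $n$. Hence
$$EF_{\pi_2}(n_2/3)\le\inf_\pi F_\pi(n_2/3)+C\epsilon.$$

For $\pi\le1/2$, the allocation $\pi n/n_2$ at size $n_2/3$ gives arm 1 the same Poisson mean as $\pi$ does at size $n/3$. It reduces the first term of (B.9), and it changes the mean and allocation probability of arm 0 by factors $1+O(\rho)$. The case $\pi>1/2$ is symmetric. By smoothness,
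$$\inf_\pi F_\pi(n_2/3)\le\inf_\pi F_\pi(n/3)+C\rho.$$
Apply the cyclic estimator to stage 2 alone. It is unbiased given stage 1. Since $n/n_2=1+O(\rho)$ and $F_{1/2}\le C$, the variance bound follows.

*The lower bound.* We have the identity
$$G_l(\pi)-\delta^2=\operatorname{var}\{Y(1)-Y(0)\}+\pi(1-\pi)E\Big(\frac{e_1}\pi+\frac{e_0}{1-\pi}\Big)^2.$$
Use cell means on the populations in the proof of Theorem 2, where $e_1e_0=0$. In a stratum that is not rare, the residual vanishes unless the training cell is empty. For $l=\lfloor n/3\rfloor$, this has probability at most $e^{-\lambda nq_w/8}$. For a rare label, $e_{a^*}^2=1$ except with probability $O(n^{-3})$. Hence (B.7) holds for $V_n^K$ whenever $t/16\ge\epsilon$. The proof of Theorem 3 with $k=2$ uses only $t=1$ and $t=t_1\ge c\rho$, so it applies unchanged. ∎
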